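# The Parallel Time of Learning DFA without Concurrent Writes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved that learning $n$-state deterministic finite automata (dfa) from Membership and Equivalence queries takes time $\Theta(n/\log n)$ on a CRCW PRAM with polynomially many processors. We show that this time cannot be achieved without concurrent writes. A CREW learner with polynomially many processors and queries of polynomial length needs time $\Omega(n)$ if each query is stored as one integer. It needs time $\Omega(n/\log\log n)$ if queries are stored one bit per cell, with dfa given as transition tables. Both bounds hold for randomized learners that never cause a write conflict. Both are tight when $n$ is given and counterexamples have polynomial length. The first is met deterministically. The second is met by a zero-error randomized algorithm that uses the unknown automaton as a gate of large fan-in, and deterministically if strings are delimited by end markers.

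## 1 Introduction

In query learning, an algorithm identifies an unknown concept by questioning a teacher. Angluin [Ang87] showed that dfa can be learned in polynomial time from Membership and Equivalence queries, and Rivest and Schapire [RS93] reduced the number of queries. Limits on parallel query learning were established by Bshouty and Cleve [BC92, Bsh97] for classes of formulas, and by Fischlin [Fis01] for classes built from one-way functions.

For dfa, Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94] determined the optimal time on a CRCW PRAM with polynomially many processors. It is $\Theta(n/\log n)$ under each of the usual rules for resolving write conflicts. It is also the same in their two processor models, one storing a string as an integer and the other as a sequence of bits.

This paper asks whether their algorithm can be improved so as to avoid concurrent writes altogether. For counterexamples of polynomial length, the generic simulation of concurrent writes gives time $O(n)$. To our knowledge, the best lower bound for exclusive-write machines has remained $\Omega(n/\log n)$. Counting rounds of queries cannot improve it, because $O(n/\log n)$ rounds suffice.

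We close this gap in both processor models. For learners that are given $n$, with polynomially many processors and with queries and counterexamples of polynomial length, the optimal times are as follows.

| | Integer model | Bit model |
|---|---|---|
| CRCW [BDGW94] | $\Theta(n/\log n)$ | $\Theta(n/\log n)$ |
| CREW, randomization allowed | $\Theta(n)$ | $\Theta(n/\log\log n)$ |

First we give the algorithms. In the bit model, a Membership query combines many memory cells in one step, so the target language itself may serve as a gate. We show that a learner can quickly either find such a gate or learn the target outright.

Next we prove the lower bounds, which are the main result. They build on the argument of Cook, Dwork, and Reischuk [CDR86] that OR needs logarithmic time on a CREW PRAM, and on its extension to blocks by Nisan [Nis91]; see [DKR94] for randomized machines. Those results concern machines without a teacher. Our teacher must refute every hypothesis at every step, and its answers could perform the very computation that we want to prove slow. We construct a teacher that inspects only a small part of each hypothesis and spends, on average, $O(1)$ states of the target per step in the integer model and $O(\log\log n)$ in the bit model.

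Finally, we remove the randomness from the bit-model algorithm when strings are delimited by end markers.

## 2 Preliminaries

The alphabet is $\Sigma=\{0,1\}$, the empty string is $\epsilon$, and logarithms are to base 2. For a string $x$, we write $x_{\le i}$ for its prefix of length $i$ and $x_{>i}$ for the rest. For a set $B$ of positions, $x^B$ is $x$ with those positions flipped. We assume throughout that $n$ is sufficiently large.

The target is a language accepted by a dfa with at most $n$ states, and $f$ is its characteristic function. The learner is given $n$. A Membership query $x$ is answered by $f(x)$. An Equivalence query presents a dfa, the *hypothesis*, and is answered by YES or by a string that it misclassifies. As in [BDGW94], a *teacher* is a function from queries to correct answers, and the learner must cope with every teacher. We regard the learner's output as its last Equivalence query.

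Let $m$ be the length of the longest counterexample received so far. A learner is *polynomial* if its number of processors and the lengths of its queries are bounded by a polynomial in $n+m$.

In one step, a processor reads a cell, updates its local state, and may then write a cell or ask a query. To ask a query, it gives the address of the query and an address for the answer. The query refers to the memory at the beginning of the step. Storing the answer counts as a write by that processor.

A learner is *CREW* if two processors never write the same cell in the same step, for any target with at most $n$ states, any teacher, and any outcome of its coins. It is *EREW* if the same holds for reading.

In the *integer model*, a query or answer occupies one cell, and arithmetic and shifts take unit time. In the *bit model*, each global cell holds one bit and a string occupies consecutive cells. Its length is given either by a binary header or by an end marker; our results hold for both choices unless we say otherwise. A dfa is stored as a header giving its size and initial state, followed by its transition table and accepting bits in fields of fixed, logarithmic width. For queries of length at most $P$, the lower bound uses only these properties of the encoding:

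- **(R1)** Reading $O(\Lambda+\log P)$ cells determines whether a queried string has length at most $\Lambda$ and, if so, determines the string.
- **(R2)** Reading $O((|x|+1)\log P)$ cells determines the state that a hypothesis reaches on $x$, and whether it is accepting.

## 3 The Optimal Algorithms

In this section we prove the two upper bounds.

**Theorem 3.1.** In the integer model, there is a deterministic polynomial EREW learner that, given $n$, learns dfa in time $O(n+\log^{O(1)}m)$.

**Theorem 3.2.** In the bit model, there is a randomized polynomial CREW learner that, given $n$, never outputs an incorrect dfa and with probability at least $1-1/n$ halts in time $O(n/\log\log n+\log^{O(1)}m)$.

For polynomial $m$, Theorem 3.1 also follows by simulating the algorithm of [BDGW94]. We use a variant of that algorithm that makes guaranteed progress in every iteration. Its cost without concurrent writes lies in computing ORs of polynomially many bits, and for Theorem 3.2 we make the teacher help with these.

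For now, suppose that we know a number $Q=2^h\ge n+m$ that is polynomial in $n+m$. Appendix C removes this assumption.

**(Observation Table)**

Let $S$ and $E$ be finite sets of strings, both containing $\epsilon$. The *row* of a string $u$ is $(f(ue))_{e\in E}$. Strings with different rows reach different states of the target, so there are at most $n$ different rows.

The table $(S,E)$ is *closed* if every row of a string in $S\Sigma$ is the row of a string in $S$. A closed table defines a dfa $M(S,E)$. Its states are representatives in $S$, one for each row, including the initial state $\epsilon$. State $s$ accepts if $f(s)=1$, and $\delta(s,a)$ is the representative of the row of $sa$.

Put $S_j=S\Sigma^{\le j}$ and $E_j=\Sigma^{\le j}E$.

**(The Main Loop)**

1. $S:=\{\epsilon\}$; $E:=\{\epsilon\}$;
2. **while** true **do**
3. &emsp;**for all** $0\le j<h$ such that $(S_j,E_j)$ is closed **do in parallel** ask $M(S_j,E_j)$;
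4. &emsp;**if** some answer is YES **then** output that dfa and **halt**;
5. &emsp;$W:=\Sigma^{\le h}\cdot\{z: z=\epsilon$ or $z$ is a factor of a counterexample from line 3$\}$;
6. &emsp;fill in the table $(S_h,\,W E_h)$;
7. &emsp;$S:=$ one representative of each row of this table, including $\epsilon$;
8. &emsp;$E:=\{\epsilon\}$ together with one separating column for each pair in $S$
9. **od**.

*Figure 1: The main loop*

The next lemma is proved in Appendix A.

**Lemma 3.3.** Every iteration that does not halt increases $|S|$ by at least $h$.

A *layer* consists of $Q^{O(1)}$ operations performed in parallel at addresses fixed in advance. Each operation is a query, a function of constantly many bits, or an OR of $Q^{O(1)}$ bits. Appendix B implements an iteration with a constant number of layers.

**(Gates)**

A *$k$-gate* is a string $z$ with $k$ disjoint sets of positions $B_1,\dots,B_k$ such that $f(z^{B_i})\ne f(z)$ for every $i$. In Nisan's terminology, $f$ has block sensitivity at least $k$ at $z$. Fix $k=\lfloor(\log n)^{1/5}\rfloor$.

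**Lemma 3.4.** Given a $k$-gate of length $Q^{O(1)}$, and after a setup taking time $h^{O(1)}$, a CREW machine in the bit model can compute an OR of $N=Q^{O(1)}$ bits in time $O(h/\log\log n)$. It uses $Q^{O(1)}$ processors and errs with probability at most $Q^{-C}$, for any chosen constant $C$.

*Proof.* Given bits $b_1,\dots,b_k$, write a copy of $z$ in which $B_i$ is flipped exactly when $b_i=1$. With one processor per position, which learns its letter and block during the setup, this takes constant time. Query the copy and compare the answer with $f(z)$. This computes a function that is 0 on the all-zero input and 1 on every input with a single 1. A tree of such functions, of depth $O(h/\log k)$, has the same two properties on $N$ inputs.

We now isolate a single 1 by random sampling, in the manner of [VV86]. For each $i=0,\dots,\lceil\log N\rceil$, apply the tree to $O(h)$ independent samples, each keeping every input with probability $2^{-i}$ and zeroing the others. The sampling bits are ANDs of $O(h)$ fresh coins and take time $O(\log h)$ to generate.

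If all inputs are 0, all trees return 0. If $w\ge1$ inputs are 1, take $i$ with $1/2<w2^{-i}\le1$. Each sample at this scale contains exactly one 1 with probability $w2^{-i}(1-2^{-i})^{w-1}>1/6$. So with probability at least $1-Q^{-C}$ some tree returns 1.

Combine the $O(h^2)$ results by a binary tree. The total time is $O(h/\log k+\log h)$, which is $O(h/\log\log n)$ because $h\ge\log n$. $\square$

A target need not have a gate, and a gate that exists may be hidden. The following lemma, proved in Appendix A, handles both difficulties.

**Lemma 3.5.** In the bit model, a deterministic polynomial CREW procedure finds, in time $\sqrt n\,\log^{O(1)}(n+m)$, either a dfa that receives the answer YES or a $k$-gate of length polynomial in $n+m$.

**(Conclusion of proof)**

In the integer model, binary trees perform all ORs, all copying, and the packing and unpacking of strings in time $O(h)$, with exclusive reads and writes. By Lemma 3.3 there are at most $n/h+1$ iterations. Theorem 3.1 follows.

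In the bit model, first run the procedure of Lemma 3.5. Its time is $O(n^{3/4}+\log^{O(1)}(n+m))$. If it returns a gate, run the main loop using Lemma 3.4 for the ORs. For large $C$, all of them are correct with probability at least $1-1/n$, and each iteration takes time $O(h/\log\log n)$.

An incorrect OR cannot cause a write conflict, since addresses are fixed in advance. Before giving any output, the learner checks deterministically that the dfa received YES. If $n$ iterations pass without success, it restarts the main loop. Theorem 3.2 follows.

## 4 Lower Bound

We now show that both algorithms are optimal for counterexamples of polynomial length.

**Theorem 4.1.** Consider any polynomial CREW learner. It may be randomized, is given $n$, and may perform arbitrary local computation in one step. For every sufficiently large $n$, there are a finite language accepted by a dfa with at most $n$ states and a teacher for it with the following property. With probability at least $1-3/n$, every Equivalence query in the first $M$ steps receives a counterexample of length $O(\log^2n)$, where

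$$M=\Omega(n)\ \text{ in the integer model},\qquad M=\Omega(n/\log\log n)\ \text{ in the bit model}.$$

The target has $\Theta(n/\log n)$ parts. Each is hidden behind a password of logarithmic length, a standard device in lower bounds for learning dfa. Behind a password are transitions into a shared collection of about $\sqrt n$ subautomata.

A CRCW machine can find the destinations of these transitions in constant time once it knows the password. We show that a CREW machine cannot. The teacher can therefore disclose only a constant number of destinations per step, and make one password last for many steps.

Fix a positive integer $d$ such that $P=n^d$ bounds the number of processors and the length of queries while $m\le n$. In particular, the states of a hypothesis are named by numbers at most $P$. Fix the learner's coins. We choose the target and teacher at random, independently of the coins, and bound the failure probability by $3/n$. The theorem then follows by averaging.

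**(Parameters)**

Let $\varphi=2$ in the integer model and $\varphi=\lceil\log^7n\rceil$ in the bit model. Put

$$c=4(d+3),\qquad \theta=\left\lfloor\frac{\log n}{4c\log(7c\varphi)}\right\rfloor,\qquad G=\left\lfloor\frac{n}{(2d+8)\log n}\right\rfloor,\qquad M=G\theta .$$

Then $M=\Theta(n/\log\varphi)$, as the theorem requires. Moreover,

$$M\le n,\qquad c\theta\le\tfrac14\log n,\qquad (7c\varphi)^\theta\le n^{1/8}.$$

Let $\kappa=\lfloor\frac12\log n\rfloor$, $K=2^\kappa$, $D=\lceil6\log P\rceil$, and $\ell=D\kappa+1$. Choose vectors $a_j\in\mathbb F_2^\ell$, for $j\in\Sigma^\kappa$, such that any $D$ of them are linearly independent. A greedy choice works, because each new vector must avoid at most $K^D<2^\ell$ sums of earlier ones.

Given a function $q$ on $\Sigma^\ell$, call $j$ *predictable from $q$* if some function $\psi$ satisfies $\Pr_y[\psi(q(y))\ne a_j\cdot y]\le1/4$ for uniform $y$. The following is the standard entropy bound for the index function.

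**Lemma 4.2.** If $q$ takes at most $P$ values, fewer than $D$ indices are predictable from $q$.

*Proof.* Suppose $D$ indices are predictable. Their bits $a_j\cdot y$ are independent and uniform. By Fano's inequality, each has entropy less than $0.82$ given $q(y)$. Hence $D\le\log P+0.82D$, contradicting $D\ge6\log P$. $\square$

**(The Target)**

There are $G$ *stages* and $M$ *levels*. Both level $\tau$ and step $\tau$ of the computation belong to stage $\lceil\tau/\theta\rceil$.

The *password* $w_\sigma$ of stage $\sigma$ is the number $\sigma$ written in $\lceil\log n\rceil$ bits, followed by $\lambda=\lceil(d+2)\log n\rceil$ random bits. The *slots* of this stage are the strings $w_\sigma0^i1$ with $0\le i<c\theta$. Assign $c$ of them to each level of the stage.

An *item* is a pair $(u,j)$ of a slot $u$ and an index $j\in\Sigma^\kappa$. A set $I$ of items defines the language

$$L(I)=\{\,u\,y\,j\ :\ (u,j)\in I,\ y\in\Sigma^\ell,\ a_j\cdot y=1\,\}.$$

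For each level $\tau$, form $T_\tau$ by choosing one item uniformly in each of its $c$ slots. The target is $L(T_1\cup\dots\cup T_M)$. All random choices are independent.

We count the states needed for $L(I)$.

- The passwords and slots need at most $G(\lceil\log n\rceil+\lambda+c\theta+1)\le n/2$ states.
- The $K$ languages $\{yj:a_j\cdot y=1\}$ need $O(K\ell)=o(n)$ states in total, including a rejecting sink.
- A slot with at most one item needs only a transition to one of these states.
- A slot with $r\ge2$ items needs at most $2^r(\ell+1+r\kappa)$ further states, to maintain $r$ parities and then read $j$.

Thus the target has at most $n/2+o(n)$ states. The same holds if the slots of one stage receive up to $2c\theta$ additional items, since $2^{2c\theta}\le\sqrt n$.

**(The Teacher)**

For each level $\tau$, choose a list $Y_\tau$ of $\eta=3\lceil(c+d+3)\log n\rceil$ independent uniform strings in $\Sigma^\ell$. Let

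$$Z_\tau=\{\,u\,y\,j:(u,j)\in T_\tau,\ y\in Y_\tau\,\}.$$

A hypothesis *passes* level $\tau$ if it is correct on all of $Z_\tau$, and *fails* it otherwise. By convention, it passes level 0 and fails level $M+1$.

The teacher performs a binary search between these two levels, always keeping a passed lower endpoint and a failed upper endpoint. It ends with a passed level $\tau-1$ and a failed level $\tau$. If $\tau\le M$, it returns the first misclassified string of $Z_\tau$. Otherwise it gives some fixed correct answer. The answer is a function of the query alone.

Call step $t$ *bad* if, in that step,

- some Membership query begins with the password of a later stage, or
- some hypothesis passes a level $\tau$ with $t\le\tau\le M$.

If step $t\le M$ is not bad, each search in that step ends at a level at most $t$ and returns a counterexample of length $O(\log^2n)$. It therefore suffices to prove, for each $t\le M$, that

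$$\Pr[\,t\text{ is the first bad step}\,]\le 3/n^2. \tag{1}$$

**(Trials)**

Fix $t$, let $\sigma$ be its stage, and put $t_0=(\sigma-1)\theta$. Condition on $w_1,\dots,w_\sigma$ and on $T_\tau,Y_\tau$ for all $\tau<t$. Let $I_0=\bigcup_{\tau<t}T_\tau$, and let $U$ be the set of all items in the slots of levels $t,\dots,\sigma\theta$.

For each $X\subseteq U$ with $|X|\le2c\theta$, *trial $X$* runs the learner for $t-1$ steps and records the queries of step $t$. Membership queries are answered according to $L(I_0\cup X)$. Equivalence queries are answered by the binary search, except that all levels from $t$ on are declared failed without inspection. If a search ends at such a level, the trial is *stuck* and stops. The trials do not depend on any of the random choices that remain.

Let $X^*=T_t\cup\dots\cup T_{\sigma\theta}$. If no step before $t$ is bad, induction on the steps gives two facts.

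1. Trial $X^*$ is not stuck, and asks the same queries as the real run in steps $1,\dots,t$.
2. In its first $t_0$ steps, trial $\emptyset$ is not stuck and asks no Membership query beginning with $w_\sigma$.

The second statement depends only on what we have conditioned on. If it is false, then $t$ cannot be the first bad step. So we assume it is true. All trials then agree during their first $t_0$ steps.

We want to use the absence of write conflicts in every trial. For this, the stuck trials must be continued as legal runs.

**Lemma 4.3.** The stuck trials can be completed, leaving the other trials unchanged, so that the following hold.

(a) Each trial is the beginning of a run on some target with at most $n$ states and some teacher for it, with counterexamples of length $O(\log^2n)$.

(b) In each step, the value that a processor reads and the answer to its query are determined, by a rule common to all trials, from its state, at most $\varphi$ adaptively chosen cells, and the membership in $X$ of at most one item.

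*Proof.* There are at most $(|U|+1)^{2c\theta}\le n^{(\log n)/2}$ trials. Put $\rho=\lceil\log^2n\rceil$. For $i=t_0+1,\dots,t-1$ in turn, we define a list $F_i$ of $\rho$ labelled strings and complete step $i$ of every trial.

Choose a new string $v_i$ consisting of $\lceil\log n\rceil$ zeros followed by $\rho$ bits. Require that it is not a prefix of any Membership query in steps $1,\dots,i$ of the trials being completed, nor of any Membership query in the original trials. Fewer than $2^\rho$ choices are excluded.

Let $F_i$ consist of the strings $v_i0^r$, for $0\le r<\rho$. Over all trials, step $i$ has fewer than $2^\rho$ hypotheses. We can thus label $F_i$ so that each of them errs on it. Add the positively labelled strings to the target of every trial. Whenever the search is stuck in step $i$, return the first misclassified string of the list $F_{t_0+1},\dots,F_i$.

The choice of $v_i$ preserves all earlier answers and all trials that were never stuck. Appending later lists does not change the first misclassified string. So in each trial all answers come from one function of the query, which we extend to a teacher arbitrarily. The lists add $O(\log^3n)$ states to the target. This proves (a).

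The answer to an Equivalence query depends only on the hypothesis. The answer to a Membership query depends only on the string and on at most one item. This proves (b) in the integer model.

In the bit model, all words of these targets have length $O(\log^2n)$, so (R1) handles Membership queries. An Equivalence query is answered by evaluating the hypothesis on $O(c\eta\log n+\theta\rho)=O(\log^3n)$ strings of length $O(\log^2n)$. By (R2), this reads $O(\log^6n)$ cells. $\square$

From now on, all trials are the completed ones. By (a), none of them has a write conflict.

**(Guards)**

Let $V(X)$ be a quantity determined by trial $X$, such as the content of a cell at a given time. A set $A\subseteq U$ *guards $V$ at $X$* if

$$V(X\cup B)=V(X)\quad\text{for all }B\subseteq U\setminus A\text{ with }|B|\le c.$$

The next lemma is the argument of [CDR86, Nis91], adapted to small sets and to our teacher.

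**Lemma 4.4.** Let $0\le i\le t-1-t_0$ and $|X|\le2c\theta-(i+1)c$. After step $t_0+i$, the state of each processor and the content of each cell have guards at $X$ of size at most $(7c\varphi)^i$.

*Proof.* For $i=0$, all trials agree. Assume the claim for $i$, with $b=(7c\varphi)^i$, and consider the next step.

A processor's *view* consists of its old state, the value it reads, and the answer to its query. The view determines its new state and everything it writes. By Lemma 4.3(b), it is guarded by the union of a guard for the old state, guards for at most $\varphi$ cells, and one item. This union has size at most $b'=2\varphi b$, at every set covered by the induction hypothesis. This proves the claim for processors.

Now let $|X|\le2c\theta-(i+2)c$ and fix a cell. If a processor writes it in trial $X$, a guard for that processor's view guards the new content, since no trial has a write conflict.

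Suppose nobody writes the cell in trial $X$. Take a maximal family of disjoint nonempty sets $B_1,\dots,B_r\subseteq U\setminus X$, each of size at most $c$, such that some processor $\pi_g$ writes the cell in trial $X\cup B_g$. By maximality, the union of these sets with a guard for the old content guards the new content. It remains to bound $r$.

Every $B_{g'}$ with $\pi_{g'}=\pi_g$ meets the guard for the view of $\pi_g$ at $X$. So at most $r(b'-1)/2$ unordered pairs $\{g,g'\}$ have the same processor.

If $\pi_g\ne\pi_{g'}$, they do not both write the cell in trial $X\cup B_g\cup B_{g'}$. Hence $B_{g'}$ meets the guard for the view of $\pi_g$ at $X\cup B_g$, or the same holds with $g$ and $g'$ exchanged. There are at most $rb'$ such pairs. Therefore

$$\frac{r(r-1)}2\le\frac{r(b'-1)}2+rb',$$

so $r\le3b'$. The new guard has size at most $b+3cb'\le7c\varphi b$. $\square$

**(Passing an Undisclosed Level)**

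**Lemma 4.5.** Fix a processor and a level $\tau$ with $t\le\tau\le M$. The probability that this processor asks, in step $t$ of trial $X^*$, a hypothesis that passes level $\tau$ is at most $2n^{-d-3}$.

*Proof.* Condition on all random choices except $T_\tau$ and $Y_\tau$. Call a set of items of level $\tau$ a *partial choice* if it has at most one item in each slot, and a *choice* if it has exactly one in each. There are $K^c$ choices.

Let $X_0$ be the union of the sets $T_{\tau'}$ with $t\le\tau'\le\sigma\theta$ and $\tau'\ne\tau$. For a partial choice $T$, let $H_T$ be the processor's hypothesis in step $t$ of trial $X_0\cup(T\cap U)$. If it asks none, let $H_T$ be a fixed one-state dfa. For a slot $u$ of level $\tau$, let $q_{T,u}(y)$ be the state that $H_T$ reaches on $uy$.

For fixed $u$ and $y$, this state is determined by the processor's state and at most $\varphi$ cells after step $t-1$. We have $|X_0\cup(T\cap U)|\le c\theta$ and $t-1-t_0\le\theta-1$. So Lemma 4.4 gives it a guard of size at most $2\varphi(7c\varphi)^{\theta-1}\le n^{1/8}$. If $\tau$ belongs to a later stage, then $H_T$ does not depend on $T$ and no guard is needed.

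Call $(u,j)$ *predictable at $T$* if $j$ is predictable from $q_{T,u}$. Let $\psi_{T,j}(q)$ be the output of $H_T$ when it reads $j$ from state $q$, or 0 if it has no such state.

Call $Y_\tau$ *good* if, for every choice $T$, every $T'\subseteq T$, and every $(u,j)\in T$ that is not predictable at $T'$, there is $y\in Y_\tau$ with

$$\psi_{T,j}(q_{T',u}(y))\ne a_j\cdot y. \tag{2}$$

There are at most $c(2K)^c\le n^c$ such requirements, and the functions in them do not depend on $Y_\tau$. Each fails with probability at most $(3/4)^\eta\le n^{-c-d-3}$. Thus $Y_\tau$ is good except with probability $n^{-d-3}$. Fix a good $Y_\tau$.

For a partial choice $T'$, let $A(T')$ consist of the items predictable at $T'$, together with guards for the at most $c\eta$ states $q_{T',u}(y)$ with $y\in Y_\tau$. By Lemma 4.2,

$$|A(T')|\le cD+c\eta\,n^{1/8}\le n^{1/4}/2.$$

Call a choice $T$ *winning* if $H_T$ passes level $\tau$ when $T_\tau=T$. We claim that if $T$ is winning, then $T\setminus T'$ meets $A(T')$ for every proper subset $T'$ of $T$.

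Suppose not, and take $(u,j)\in T\setminus T'$. This item is not predictable at $T'$, so some $y\in Y_\tau$ satisfies (2). Since $T\setminus T'$ avoids the guards, $q_{T,u}(y)=q_{T',u}(y)$. Then (2) says that $H_T$ misclassifies $uyj\in Z_\tau$, a contradiction.

Every winning choice can therefore be built from $\emptyset$ in $c$ moves, each adding an element of $A(T')$ to the current set $T'$. There are at most $(n^{1/4}/2)^c$ winning choices. As $K\ge\sqrt n/2$, the uniform choice $T_\tau$ wins with probability at most $n^{-c/4}=n^{-d-3}$. $\square$

**(Conclusion of proof)**

If $t$ is the first bad step, the offending query is asked in step $t$ of trial $X^*$. That trial is independent of the later passwords, so a Membership query in that step begins with one of them with probability at most $P2^{-\lambda}\le n^{-2}$. By Lemma 4.5, some hypothesis in that step passes a level $\tau\ge t$ with probability at most $PM\cdot2n^{-d-3}\le2n^{-2}$. This proves (1), and with it Theorem 4.1.

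## 5 Strings with End Markers

The gates of Section 3 only change letters in a string of fixed length. If the teacher reads a string up to its first end marker, there is a simpler gate that computes OR exactly.

**Theorem 5.1.** In the bit model with end markers, there is a deterministic polynomial CREW learner that, given $n$, learns dfa in time $O(n/\log\log n+\log^{O(1)}m)$.

*Proof.* Let $r=\lceil\log n\rceil$ and query all strings of length at most $2r$. Ask the hypothesis, with $O(n^2)$ states, that is correct on these strings and labels every longer $x$ with $f(x_{\le2r})$. Unless it is correct, we receive $x$ with $|x|>2r$ and $f(x)\ne f(x_{\le2r})$.

Among the prefixes of $x$ shorter than $2r$, some $r$ have the same label $\beta$. Let their lengths be $l_1,\dots,l_r$. Choose $z\in\{x,x_{\le2r}\}$ with $f(z)\ne\beta$.

Given bits $b_1,\dots,b_r$, write a copy of $z$ with an end marker in position $l_i+1$ whenever $b_i=1$. Its label is $\beta$ exactly when some $b_i=1$. A tree of these constant-time gates computes an OR of $Q^{O(1)}$ bits in time $O(h/\log\log n)$. Use it in place of Lemmas 3.4 and 3.5. $\square$

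We do not know whether randomness can also be removed when lengths are given by headers. We also leave open the optimal EREW time in the bit model.

## Appendix A. Proofs of Lemmas 3.3 and 3.5

The first proof combines the table expansions of [BDGW94] with the shortest-failure argument familiar from conformance testing (see [Cho78]).

**Proof of Lemma 3.3.** Let $n_j$ be the number of different rows in $(S_j,E_j)$, so that $n_0=|S|$. Take the largest $j\le h$ with $n_j\ge n_0+j$. If $j=h$, we are done. Otherwise $n_{j+1}\le n_0+j\le n_j$. Hence $(S_j,E_j)$ is closed, and $M(S_j,E_j)$ received a counterexample $x$. Let $R$ be the set of states of this dfa and $\delta$ its transition function.

A *violation* is a triple $(s,y,e)\in R\times W\times E_j$ with $f(sye)\ne f(\delta(s,y)e)$. The triple $(\epsilon,x,\epsilon)$ is one. Choose a violation with $|y|$ minimum. The definition of $\delta$ gives $|y|\ge2$. Put

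$$r=\min(|y|-1,\,h-j),\qquad s_i=\delta(s,y_{\le i}),\qquad \beta=f(\delta(s,y)e).$$

The set $W$ contains all prefixes and suffixes of $y$. It also contains $y_{\le i}y_{>i'}$ whenever $i<i'\le r$. So for $1\le i'\le r$, minimality gives three facts:

- $sy_{\le i'}$ has the same row on $E_j$ as $s_{i'}$;
- $f(s_{i'}y_{>i'}e)=\beta$;
- $f(sy_{\le i}y_{>i'}e)=\beta$ whenever $1\le i<i'$ and $s_i=s_{i'}$.

On the other hand, $f(sy_{\le i'}y_{>i'}e)\ne\beta$. Thus the strings of $R$ together with $sy_{\le1},\dots,sy_{\le r}$ are pairwise separated by $E_j$ and the columns $y_{>i}e$, $1\le i\le r$. These $n_j+r$ strings lie in $S_{j+r}$.

If $r=|y|-1$, the columns lie in $E_{j+r}$. Then $n_{j+r}\ge n_0+j+r$, contrary to the choice of $j$. So $r=h-j$, and $(S_h,WE_h)$ has at least $n_0+h$ different rows. $\square$

For Lemma 3.5 we use a fixed set $E$ of columns. For every length $l\le n^3$, it contains strings of length $l$ showing every pattern on every set of at most $r=4k^2$ positions.

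To construct it, take a prime $p$ with $n^3<p\le2n^3$. By [FKS84], for any $r$ distinct numbers in $\{1,\dots,p-1\}$ there is $a<p$ such that $i\mapsto(ai\bmod p)\bmod r^2$ is injective on them. For every $l\le n^3$, every $a<p$, and every $\chi:\{0,\dots,r^2-1\}\to\Sigma$, include the string of length $l$ whose $i$th letter is $\chi((ai\bmod p)\bmod r^2)$. Since $r^2=o(\log n)$, the set $E$ has polynomial size.

In the rest of this appendix, rows are taken on $E$. All searches and comparisons use binary trees and take time $\log^{O(1)}(n+m)$.

A *discrepancy* is a triple $(u,u',y)$ such that $u$ and $u'$ have the same row but $f(uy)\ne f(u'y)$.

**Lemma A.1.** From a discrepancy of polynomial length, a $k$-gate of polynomial length can be found in time $\log^{O(1)}(n+m)$.

*Proof.* Define $g(z)=f(uz)\oplus f(u'z)$. This function vanishes on $E$, has $g(y)=1$, and is computed by a dfa with at most $n^2$ states. It suffices to find a string with $2k$ disjoint blocks, each of which changes $g$ when flipped. Each such block changes $f(u\,\cdot)$ or $f(u'\,\cdot)$, so $k$ of them form a gate.

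We use the following procedure to *move $z$ toward $z'$*, where $|z|=|z'|$. While they differ in at least $2k$ positions, divide those positions into $2k$ nearly equal blocks. If flipping each block changes $g(z)$, we are finished. Otherwise flip a block that preserves $g(z)$. Each round removes at least a $1/(4k)$ fraction of the differences. After $O(k\log|z|)$ rounds, either we are finished or $z$ differs from $z'$ in fewer than $2k$ positions, with $g(z)$ unchanged.

First we shorten $y$. Move it toward $0^{|y|}$, so that it has fewer than $2k$ ones. Then replace each run of zeros, in turn, by the shortest run that keeps $g(y)=1$. By pumping, this run has length less than $n^2$, so it can be found by parallel search. Now $|y|\le2kn^2+2k\le n^3$.

Next we collect blocks at $y$, as in Nisan's bound on certificate size [Nis91]. Suppose we have fewer than $2k$ disjoint blocks, each of size less than $2k$. Choose $z\in E$ of length $|y|$ that agrees with $y$ on their union. Then $g(z)=0$. Move $z$ toward $y$. The positions where they still differ form a new block of size less than $2k$. It is disjoint from the others and changes $g(y)$. After $2k$ repetitions we are finished. $\square$

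**Proof of Lemma 3.5.** We explore the target in order of the number of ones. In phase 0, choose representatives for the rows of $0^i$, $0\le i<n$, including $\epsilon$. In phase $j+1$, add representatives for the new rows among the strings $s10^i$, where $s$ was added in phase $j$ and $0\le i<n$. Let $R_j$ be the set of representatives after phase $j$.

A string added in phase $j$ has exactly $j$ ones. From any state of the target, every state reachable by zeros is reachable by fewer than $n$ zeros. Hence, for all $i\ge0$, the row of $0^i$ occurs in $R_0$, and for $s\in R_j$ the row of $s10^i$ occurs in $R_{j+1}$.

Stop when a phase adds nothing, or after phase $J=\lceil12k\sqrt n\rceil$.

*Case 1: some phase adds nothing.* For each representative $s$, the row of $s1$ is represented. So is the row of $s0$, because $s$ has the form $0^i$ or $s'10^i$ for a representative $s'$. The table is therefore closed, and we ask its dfa.

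If we receive a counterexample $x$, we analyze it as in [RS93]. Compute the states $s_i$ reached on all prefixes $x_{\le i}$, by parallel composition of transition maps. The values $f(s_ix_{>i})$ differ at $i=0$ and $i=|x|$. A change between $i$ and $i+1$ gives the discrepancy $(s_ix_{i+1},\,s_{i+1},\,x_{>i+1})$, and Lemma A.1 applies.

*Case 2: phase $J$ adds a string $x$.* Number the positions of its ones $1,\dots,J$. Write $x^i$ and $x^{ij}$ for the results of flipping one or two of them.

Suppose first that some $x^i$ has the same row as $x$. Write $x^i=z_0z_1\cdots z_{J-1}$, with $z_0\in0^*$ and all other $z_j\in10^*$. Put $s_{-1}=\epsilon$, and successively find the representative $s_j\in R_j$ of the row of $s_{j-1}z_j$. The row of $x$ does not occur in $R_{J-1}$, so $f(x^ie)\ne f(s_{J-1}e)$ for some $e\in E$. Hence one of the triples $(s_{j-1}z_j,\ s_j,\ z_{j+1}\cdots z_{J-1}e)$ is a discrepancy, and Lemma A.1 applies.

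Otherwise, choose for each $i$ a column $e_i$ with $f(x^ie_i)\ne f(xe_i)$. Call one of the $J$ positions *sensitive* in a string if flipping it changes $f$. Test all strings $xe_l$ and $x^ie_l$. If one has $k$ sensitive positions, it is a gate. We show that this must happen.

Assume it does not. For ordered pairs $i\ne j$, define

$$\Delta(i,j)=\{\,l: f(x^{ij}e_l)\ne f(xe_l)\,\}.$$

This set depends only on the state that the target reaches on $x^{ij}$, so it takes at most $n$ values.

We have $i\in\Delta(i,j)$ unless $j$ is sensitive in $x^ie_i$. By symmetry, $\{i,j\}\subseteq\Delta(i,j)$ for all but $2kJ$ pairs.

Also, $l\in\Delta(i,j)$ requires that $i$ is sensitive in $xe_l$ or that $j$ is sensitive in $x^ie_l$. Thus $\sum_{i\ne j}|\Delta(i,j)|\le2kJ^2$, and at most $J^2/4$ pairs have $|\Delta(i,j)|>8k$.

So at least $J(J-1)-2kJ-J^2/4\ge J^2/2$ pairs satisfy both $\{i,j\}\subseteq\Delta(i,j)$ and $|\Delta(i,j)|\le8k$. Each value of $\Delta$ comes from at most $64k^2$ of these pairs. Therefore $\Delta$ takes at least $J^2/(128k^2)>n$ values, a contradiction.

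In both cases, the total time is $J\log^{O(1)}(n+m)$. $\square$

## Appendix B. Processor Complexity of the Main Loop

At the start of an iteration, $|S|\le n$ and $|E|\le n^2$. There are at most $n$ iterations, and each lengthens the stored strings by at most $m+2h$. So these strings have length at most $Q^3$. We store each set in an array of $Q^5$ entries. An entry holds an occupancy bit, the letters of a string, and one flag for each possible length.

Each of the following operations takes a constant number of layers.

- **Reading a counterexample.** Each length flag is an AND of conditions on the header or on the markers.
- **Concatenation and factors.** Each letter or flag of the result is an OR over the possible lengths of the operands. All sets in Figure 1 have $Q^{O(1)}$ entries, since $|\Sigma^{\le h}|<2Q$.
- **Membership queries.** Ask one query for each possible length, and select the answer using the length flags.
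- **Comparison and selection.** Equality of rows, closedness, and being the first index with a given property are constant-depth AND/OR expressions. We list $\epsilon$ first, so that it represents its row.
- **Building a hypothesis.** Use array positions as state names, leaving the unused states unreachable. Each bit of a transition is an OR over its possible destinations. We make the number of states a power of two, so the table encodes a dfa even if some OR was computed incorrectly.

It remains to return the selected strings to arrays of $Q^5$ entries. At most $Q^2$ positions are selected out of $Q^{O(1)}$. The product of their pairwise differences is $2^{O(hQ^4)}$. By Chebyshev's bound, $\operatorname{lcm}(1,\dots,Q^5)=2^{\Omega(Q^5)}$. So some modulus $q\le Q^5$ divides none of the differences, as in the hashing of [FKS84].

Test all moduli in parallel, select the first that works, and move each selected entry $i$ to position $i\bmod q$. Each bit of the new array is an OR over pairs $(q,i)$.

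Thus an iteration has a constant number of layers and uses $Q^{O(1)}$ processors. Its addresses are the same in every iteration, and are computed once in time $h^{O(1)}$.

## Appendix C. When $m$ is not known

The procedures that find a gate need no advance bound on $m$. They ask at most one Equivalence query and then allocate processors according to the length of the answer.

Start the main loop with the least power of two $Q\ge n+m$, for the current value of $m$. If a counterexample makes $n+m>Q$, confirm this deterministically and square $Q$ until it is large enough. Then copy $S$ and $E$ into larger arrays, repeat the setup, and redo the current iteration.

We always have $Q\le(n+m)^2$, so there are $O(\log\log(n+m))$ such interruptions. Together with the final iteration, they take time $\log^{O(1)}(n+m)$.

By Lemma 3.3, the values of $h$ in all other iterations sum to at most $n$. These iterations therefore take total time $O(n)$ in the integer model and $O(n/\log\log n)$ in the bit model. For large $C$, the error probabilities of Lemma 3.4, summed over all ORs and all values of $Q$, remain below $1/n$.
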